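\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bLo}{\mathcal{L}^{0/1}_P}
\newcommand{\arLo}[1]{\mathcal{L}^{#1\text{-ar}}_P}
\newcommand{\indct}[1]{\mathds{1}\left[#1\right]}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\miss}{miss}

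\title{Clean Learnability Implies Adaptive Robustness,\\ Exactly for Finite Label Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally adaptive robustness asks a predictor to keep its label around each input over a distance comparable to that of a reference classifier. These distances are never observed, and the requirement concerns points far from the support of the data. We show that it can nevertheless be met at a cost that depends only on the clean data. In any metric space, for any class of total or partial classifiers with finitely many labels, we construct a learner that has error $\epsilon$ and attains half the robustness radius of the target outside a set of mass $\gamma$. It uses $\tilde O(d/(\epsilon\gamma))$ labeled and $\tilde O(d^2/(\epsilon\gamma))$ unlabeled examples, where $d$ is the expected dimension of the class \emph{on a clean sample}. Away from the unknown support, the class may be arbitrarily complex. Hence PAC learnability of the clean data is equivalent to adaptively robust learnability. The factor one half is optimal, and so is the number of labeled examples up to logarithms. With infinitely many labels the equivalence fails: there is a PAC learnable class for which no positive fraction of the radius can be attained, even if the radius is constant and known.
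\end{abstract}

\section{Introduction}

Accurate classifiers can often be made to fail by small changes to their input \citep{Szegedy14}. One common explanation is that natural data occupies a thin part of the input space, so that training says little about the directions in which an adversary moves \citep{Khoury18}. This raises a basic question. If a task can be learned on clean data, and the target is robust, can a robust predictor be learned as well?

Most theory addresses this question for perturbation sets that are given to the learner. For total binary classes there is now a sharp answer: $O(d/\epsilon)$ examples suffice in the realizable case, where $d$ is the VC dimension on the whole input space \citep{Montasser26,HS26}. However, \citet{CU21} and \citet{BC21} argue that no radius should be prescribed, because the appropriate radius varies between inputs and is itself unknown. Chowdhury and Urner formalize this with an \emph{adaptive robust loss}, which compares the learned predictor, point by point, with a canonical Bayes classifier. They note that this loss cannot be evaluated from a sample. Their sample bound controls the classification loss only, and is exponential in the ambient dimension.

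In this work we show that \emph{adaptive robustness follows from learnability of the clean data}, at half the radius of the reference. The learner knows neither the radii nor the support of the data. The hypothesis class may have infinite VC dimension on the perturbed inputs. It may also consist of partial classifiers, which express margin assumptions and in general cannot be extended to a total class of finite VC dimension \citep{AHHM21}.

More specifically, Theorem~\ref{thm:main} bounds the sample size in terms of the expected size of the largest shattered subset of a clean sample. It follows that, for every class and every family of possible supports, ordinary PAC learnability and adaptively robust learnability coincide (Corollary~\ref{cor:equiv}). The theorem also has a form with no hypothesis class, in which an arbitrary learning algorithm is replaced by a robust one (Corollary~\ref{cor:blackbox}). We then show that the factor $1/2$ cannot be improved, and that the number of labeled examples is optimal up to logarithmic factors.

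Finally, we prove that the restriction to finitely many labels is necessary. Theorem~\ref{thm:infinite} gives a PAC learnable class with countably many labels, and targets of robustness radius $1$, for which no learner achieves small robust loss at any positive radius. In that case adversarial examples are unavoidable, although perfectly robust and accurate predictors exist.

Our results are statistical, and the learner is not computationally efficient. Related work and the origins of our tools are discussed in Appendix~\ref{s:related}. All proofs are in Appendix~\ref{s:proofs}.

\section{Formal Setup}

Let $(\X,\rho)$ be a metric space, with open balls $\B_r(x)$. Let $\Y$ be a label set, of finite size $k\ge2$ except in Section~\ref{ss:infinite}. Data is drawn from a distribution $P$ over $\X\times\Y$ with marginal $P_\X$. A \emph{partial classifier} is a map $h:\X\to\Y\cup\{*\}$, where $*$ means undefined. It is \emph{total} if it never takes the value $*$. Its classification loss is $\bLo(h)=P[h(x)\ne y]$. We let $\Hc$ be a nonempty class of partial classifiers, and write
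\[
\Hc[x,y]=\{g\in\Hc : g(x)=y\}.
\]
Learners may be randomized. They know $\Hc$ and $\rho$, and they output total classifiers. As usual, we assume that the sets and maps that occur are measurable, which is automatic for countable $\X$.

The \emph{robustness radius} of $h$ at $x$ is
\[
r_h(x)=\inf\{\rho(x,z): h(z)\ne h(x)\}\in[0,\infty]
\]
if $h(x)\in\Y$, and $r_h(x)=0$ if $h(x)=*$. Thus $h$ is constant on $\B^h(x)=\B_{r_h(x)}(x)\cup\{x\}$.

\begin{definition}[Adaptive robust loss]
For $c\in(0,1]$, the \emph{$c$-adaptive robust loss} of a total classifier $f$ relative to a reference $h$ is
\[
\arLo{c}(f;h)=P\big[\,f(x)\ne y\ \text{ or }\ r_f(x)<c\,r_h(x)\,\big].
\]
\end{definition}

For $c=1$ and the margin-canonical Bayes classifier as reference, this is the loss of \citet{CU21}. We allow any accurate member of $\Hc$ as reference, and hence the canonical one whenever it lies in $\Hc$. If $r_h=r>0$ on the support, we recover the usual robust loss at radius $cr$.

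\begin{definition}[Cubes and dimension on a sample]
Let $U=(u_1,\dots,u_m)\in\X^m$. A \emph{cube} on $U$ consists of a set $A\subseteq[m]$ and a two-element set $Y_i\subseteq\Y$ for each $i\in A$. Its \emph{size} is $|A|$. A subclass $V\subseteq\Hc$ \emph{shatters} the cube if, for every choice of labels $y_i\in Y_i$, some $g\in V$ has $g(u_i)=y_i$ for all $i\in A$. We let $\sh_U(V)$ be the number of cubes on $U$ shattered by $V$, and $\dim_U(\Hc)$ the largest size of a cube on $U$ shattered by $\Hc$.
\end{definition}

The empty cube is shattered exactly when $V\neq\emptyset$. For $M\subseteq\X$, let $\dim_M(\Hc)$ be the supremum of $\dim_U(\Hc)$ over finite sequences $U$ in $M$. This is the Natarajan dimension of $\Hc$ on $M$, which for two labels is the VC dimension.

\section{Robustness from the Complexity of Clean Data}\label{s:upper}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
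Let $d\ge1$ and $0<\epsilon\le\gamma\le1$. Put $\tau=\epsilon\gamma/2100$ and $m=\lceil d/\tau\rceil$. For every metric space and every class $\Hc$ there is a learner that uses
\[
O\Big(\frac{d}{\epsilon\gamma}\log^2\frac{dk}{\epsilon}\Big)\ \text{labeled}
\quad\text{and}\quad
O\Big(\frac{d^2}{\epsilon\gamma}\log^2\frac{dk}{\epsilon}\Big)\ \text{unlabeled}
\]
examples and has the following property. For every $P$ with $\Ex_{U\sim P_\X^{m+1}}[\dim_U(\Hc)]\le d$ and every $h\in\Hc$ with $\bLo(h)\le\tau$, its output $f$ satisfies
\[
\Ex\,\bLo(f)\le\epsilon
\qquad\text{and}\qquad
\Ex\,\arLo{1/2}(f;h)\le\gamma .
\]
The implied constants are absolute.
\end{theorem}

Neither assumption on $P$ and $h$ involves the metric or any perturbed input. The conclusion covers all scales at once. In particular, for every $r>0$, the expected robust loss of $f$ at radius $r/2$ exceeds the robust loss of $h$ at radius $r$ by at most $\gamma$.

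\subsection{The learner}\label{ss:learner}

The learner works with \emph{list predictors}, that is, maps $\Lambda:\X\to2^{\Y}$.

\begin{definition}[Covering]
A list predictor $\Lambda$ \emph{covers} $(x,y)$ for $h$ if $\Lambda(x)=\{y\}$ and $y\in\Lambda(z)$ for all $z\in\B^h(x)$. We let $\miss_h(\Lambda)$ be the $P$-mass of the examples that it does not cover.
\end{definition}

Define $\dep_\Lambda(z,y)=\inf\{\rho(z,z'):y\notin\Lambda(z')\}$. Let $f_\Lambda(z)$ be a label in $\Lambda(z)$ of largest depth at $z$, or a fixed default label if the list is empty.

\begin{lemma}\label{lem:decode}
If $\Lambda(x)=\{y\}$, then $f_\Lambda(x)=y$. Moreover, $\arLo{1/2}(f_\Lambda;h)\le\miss_h(\Lambda)$ for every $h$.
\end{lemma}

We will learn a list predictor with $\Ex\miss_h(\Lambda)\le\gamma$. This also gives protection at the \emph{full} radius when abstention is allowed. The classifier that abstains unless the list is a singleton is correct at every covered example $(x,y)$, and outputs no wrong label anywhere in $\B^h(x)$.

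\paragraph{First stage: a finite set of candidates.}
We measure a subclass by the number of cubes that it shatters on clean data. A label is listed at $z$ if the hypotheses that predict it there form a large subclass. Suppose that this list fails somewhere in $\B^h(x)$. Then the hypotheses that are correct at $x$ and at least as robust as $h$ there form a small subclass. We cannot identify that subclass, because $r_h(x)$ is unknown. However, such subclasses are nested, so we can pass to the union of all the small ones. This union is still small and it contains $h$. It therefore suffices to guess \emph{which} examples are failures, and no radius ever has to be guessed.

Formally, set
\[
K=\big\lfloor 8d\ln(\e k^2m/d)\big\rfloor+1,\qquad
J=\big\lceil32\ln(2K/\tau)\big\rceil,\qquad
p=\big\lceil\tau^{-1}\ln(K/\tau)\big\rceil .
\]
We build a tree with $K$ levels whose nodes are nonempty subclasses, with root $\Hc$. For each level we draw fresh unlabeled samples $U_1,\dots,U_J\sim P_\X^m$ and a fresh \emph{pool} of $p$ labeled examples. These are shared by all nodes of the level. For a node $V$ and a set $E\subseteq\Hc$, define
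\[
s_U(E)=\frac{\sh_U(V\cap E)}{\sh_U(V)},\qquad
\hat s(E)=\frac1J\sum_{j=1}^J s_{U_j}(E).
\]
The node contributes the candidate
\[
\Lambda_V(z)=\{y\in\Y:\hat s(\Hc[z,y])>1/2\}.
\]
For an example $(x,y)$ and $g\in\Hc[x,y]$, put $E_g=\{g'\in\Hc[x,y]:r_{g'}(x)\ge r_g(x)\}$, and let
\[
V^{x,y}=\{g\in V\cap\Hc[x,y]:\hat s(E_g)\le3/4\}.
\]
Unless $V$ is on the last level, its children are the nonempty sets $V^{x,y}$ with $(x,y)$ in the pool. Let $\C$ be the set of all candidates. Then $|\C|\le p^K$.

\begin{lemma}\label{lem:tree}
Under the assumptions of Theorem~\ref{thm:main}, $\Ex\big[\min_{\Lambda\in\C}\miss_h(\Lambda)\big]\le20\tau$.
\end{lemma}

\paragraph{Second stage: aggregation.}
We cannot select the good candidate by validation, since $\miss_h$ is not observable. We combine the candidates instead. Let $\alpha=\gamma/10$, $\eta=\epsilon/10$ and $n=\lceil\tau^{-1}K\ln p\rceil$. Give every candidate weight $1$. In round $t=1,\dots,n$, let $\lambda_t$ be the normalized weights, and do the following.
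\begin{enumerate}
\item Form the list predictor $\Lambda_t(z)=\{y:\lambda_t\{\Lambda\in\C:y\in\Lambda(z)\}>\alpha\}$.
\item Draw a fresh example $(x_t,y_t)$. Call a candidate $\Lambda$ \emph{right} if $\Lambda(x_t)=\{y_t\}$. Call a right candidate $\Lambda$ \emph{leading} if
\[
\lambda_t\{\Lambda'\text{ right}:\dep_{\Lambda'}(x_t,y_t)\ge\dep_\Lambda(x_t,y_t)\}\le\alpha .
\]
\item Halve the weight of every candidate that is not right. Multiply the weight of every leading candidate by $1+\eta$.
\end{enumerate}
The learner draws $T$ uniformly from $[n]$ and outputs $f=f_{\Lambda_T}$.

\begin{lemma}\label{lem:aggregate}
Under the assumptions of Theorem~\ref{thm:main}, $\Ex\,P[\Lambda_T(x)\ne\{y\}]\le\epsilon$ and $\Ex\miss_h(\Lambda_T)\le\gamma$.
\end{lemma}

\subsection{Learnability implies adaptive robustness}\label{ss:consequences}

Let $\M$ be any family of subsets of $\X$, such as a family of possible data manifolds. Call a pair $(P,h)$ \emph{admissible} if $h\in\Hc$, $\bLo(h)=0$, and $P_\X(M)=1$ for some $M\in\M$. We say that $(\Hc,\M)$ is \emph{learnable} under a loss if the expected loss of some learner tends to zero with the sample size, uniformly over admissible pairs.

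\begin{corollary}\label{cor:equiv}
For a finite label set, the following are equivalent in every metric space:
\begin{enumerate}
\item[(a)] $(\Hc,\M)$ is learnable under the classification loss;
\item[(b)] $\sup_{M\in\M}\dim_M(\Hc)<\infty$;
\item[(c)] $(\Hc,\M)$ is learnable under the $1/2$-adaptive robust loss.
\end{enumerate}
\end{corollary}

The adversary in (c) is free to leave $M$, and the learner is not told $M$. Since partial classes are allowed, we can also start from an algorithm instead of a class.

\begin{corollary}\label{cor:blackbox}
Let $\A$ be any learner and $n_0\ge1$. Let $\Hc_\A$ consist of all partial classifiers $h$ such that $\Ex_{S\sim P^{n_0}}\bLo(\A(S))\le1/5$ for every $P$ with $\bLo(h)=0$. Then one learner meets the guarantees of Theorem~\ref{thm:main}, with $d=2n_0$, for every $P$ and every $h\in\Hc_\A$ with $\bLo(h)\le\tau$.
\end{corollary}

Margin bounds for clean data also supply the dimension assumption. Let $\Y=\{-1,1\}$, let $\G$ be a class of real-valued functions, and let $\theta\in(0,1]$. For $g\in\G$, consider the partial classifier that equals $\operatorname{sign}g(x)$ where $|g(x)|\ge\theta$ and is undefined elsewhere. Let $\Hc$ be the class of these classifiers. Let $R_N=\Ex\sup_{g\in\G}\frac1N\sum_{i=1}^N\sigma_ig(x_i)$ be the ordinary Rademacher complexity under $P_\X$.

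\begin{observation}\label{obs:margin}
If $R_N\to0$, then for all $\epsilon,\gamma$ the dimension assumption of Theorem~\ref{thm:main} holds once $d$ is large enough. If $\G=\{x\mapsto\langle w,\psi(x)\rangle:\|w\|\le1\}$ for a map $\psi$ into a Hilbert space with $\|\psi(x)\|\le1$ for $P_\X$-almost all $x$, then it holds with $d=\theta^{-2}$.
\end{observation}

Here $\psi$ need not be continuous with respect to $\rho$, nor bounded on perturbed inputs.

\section{The Limits of Avoidability}

\subsection{The radius and the number of labeled examples}\label{ss:lower}

Above one half, the equivalence fails for two separate reasons: the radius is unknown, and the class is unconstrained off the support.

\begin{observation}\label{obs:half}
Let $c>1/2$. In each of the following two cases there are a total binary class $\Hc$, on a subset of $\reals$, and a family $\M=\{M\}$ such that every learner, at every sample size, has expected $c$-adaptive robust loss at least $1/4$ on some admissible pair $(P,h)$:
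\begin{enumerate}
\item[(a)] $|\Hc|=2$;
\item[(b)] $\dim_M(\Hc)=0$, and $r_h=2$ on the support of $P$.
\end{enumerate}
\end{observation}

Part (b) shows that bounds at the full radius, such as those of \citet{Montasser26} and \citet{HS26}, cannot hold with the clean dimension in place of the ambient one. Next we show that the factor $d/(\epsilon\gamma)$ is necessary, even with unlimited unlabeled data.

\begin{theorem}\label{thm:labels}
Let $c\in(0,1]$, let $d\ge1$ be an integer, and let $0<\epsilon\le\gamma\le1/128$. There are a finite set $\X\subseteq\reals$, a marginal $P_\X$ and a total binary class $\Hc$ of VC dimension $d$ with the following property. Any learner that knows $P_\X$, and achieves $\Ex\,\bLo(f)\le\epsilon$ and $\Ex\,\arLo{c}(f;h)\le\gamma$ whenever the labels are given by some $h\in\Hc$, needs at least $d/(8192\,\epsilon\gamma)$ labeled examples.
\end{theorem}

\subsection{Infinitely many labels}\label{ss:infinite}

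Ordinary multiclass learnability is characterized by the DS dimension, whatever the number of labels \citep{BCDMY22}. One might therefore expect learnability to imply adaptive robustness for infinite label sets too, perhaps with a factor smaller than $1/2$. This is false for every factor.

\begin{theorem}\label{thm:infinite}
There are a countable metric space $\X$, a countable label set $\Y$ and a class $\Hc$ of total classifiers with the following properties.
\begin{enumerate}
\item[(a)] $\Hc$ has DS dimension at most $1$ on all of $\X$, and hence is PAC learnable.
\item[(b)] For every $c\in(0,1]$, every learner $\A$ and every $n$, there are $h\in\Hc$ and $P$ such that $\bLo(h)=0$, $r_h=1$ on the support of $P$, and
\[
\Ex_{S\sim P^n}\,\arLo{c}(\A(S);h)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

The loss in (b) is the standard robust loss at the known radius $c$. So the theorem also rules out robust learning with any constant tolerance in the sense of \citet{APU23}. Together with Corollary~\ref{cor:equiv}, it shows that learnability implies adaptive robustness, for all classes and metrics over a label set $\Y$, if and only if $\Y$ is finite.

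\appendix

\section{Related Work}\label{s:related}

The loss that we study is due to \citet{CU21}. Independently, \citet{BC21} defined robustness regions that depend on the distribution, and proved that certain nearest neighbor and kernel rules become robust on them in the large sample limit.

For known perturbation sets, \citet{MHS19} showed that total VC classes are robustly learnable. \citet{Montasser26} and \citet{HS26} obtained the optimal rates by bagging. Where these results apply, they give the full radius and a better rate than ours. Their proofs count the behaviors of the class on adversarially chosen points, which our assumptions do not control. \citet{AHM22} use partial classes to reduce the number of labels, given as many unlabeled examples as supervised robust learning would need. Comparisons with a larger known radius appear in tolerant learning \citep{APU23} and, with a factor of two, in transductive learning \citep{MHS22}. Unknown perturbation sets have been studied with attack oracles and with prior knowledge of a class of perturbation types \citep{MHS21,LPU23}. \citet{Schmidt18} separate the standard and robust sample complexities for a Gaussian family. This is consistent with Corollary~\ref{cor:equiv}, where learnability refers to all realizable distributions on the given supports.

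Several of our tools have earlier sources. Lemma~\ref{lem:split} is the standard induction step behind Sauer's lemma. \citet{AHHM21} use the number of shattered sets as a potential for partial classes. Shattering of random points is used for prediction by \citet{Hanneke12} and \citet{GHMS23}. Forming candidates by guessing the failures of a learner follows \citet{BPS09}. Our second stage is a multiplicative weights method \citep{LW94}. Its reward for leading candidates is inspired by stable lotteries in committee selection \citep{CJMW19,JMW20}, with examples in the role of voters. Lemma~\ref{lem:decode} adapts the reduction of \citet{Tramer22} between detection and classification at half the radius.

Classes built from cosets of finite groups were used by \citet{BCDMY22} to separate the Natarajan and DS dimensions. We use the groups of \citet{Otto12} to obtain a class that is acyclic within every ball, but has a high-dimensional structure that small perturbations expose.

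\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
The first claim holds by definition. Suppose that $\Lambda$ covers $(x,y)$ for $h$, and let $\rho(x,z)<r_h(x)/2$. Then $y\in\Lambda(z)$. Every $z'$ with $y\notin\Lambda(z')$ has $\rho(x,z')\ge r_h(x)$, so
\[
\dep_\Lambda(z,y)\ge r_h(x)-\rho(x,z)>\rho(x,z).
\]
Every other label $y'$ is missing from $\Lambda(x)$, so $\dep_\Lambda(z,y')\le\rho(x,z)$. Hence $f_\Lambda(z)=y$, and $r_{f_\Lambda}(x)\ge r_h(x)/2$.
\end{proof}

We write $(U,x)$ for the sequence $U$ with $x$ appended.

\begin{lemma}\label{lem:split}
For all $V\subseteq\Hc$, all $U$ and $x$, and all labels $y\ne y'$,
\[
\sh_U(V\cap\Hc[x,y])+\sh_U(V\cap\Hc[x,y'])\le\sh_{(U,x)}(V).
\]
\end{lemma}

\begin{proof}
The left side is the number of cubes shattered by at least one of the two subclasses, plus the number shattered by both. Each cube of the first kind is shattered by $V$ and does not use the last position. Each cube of the second kind, extended by the pair $\{y,y'\}$ at the last position, is also shattered by $V$.
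\end{proof}

From now on, fix $P$ and $h$ as in Theorem~\ref{thm:main}. For nonempty $V\subseteq\Hc$, define the potential
\[
\varphi(V)=\Ex_{U\sim P_\X^m}\ln\sh_U(V)\ge0 .
\]
If $D=\dim_U(\Hc)$, then, since $d\le m$,
\[
\sh_U(\Hc)\le k^{2D}\sum_{j\le D}\binom mj\le\Big(\frac{k^2m}{d}\Big)^{D}\Big(1+\frac dm\Big)^m .
\]
Deleting a point does not increase the dimension, so $\Ex D\le d$. Therefore
\begin{equation}\label{eq:initial}
\varphi(\Hc)\le d\ln(\e k^2m/d)<K/8 .
\end{equation}

We first analyze a single node. Fix $V\subseteq\Hc$ with $h\in V$, and draw $U_1,\dots,U_J$ independently. Let $s(E)=\Ex_{U\sim P_\X^m}s_U(E)$, where $U$ is independent of everything else. Given $U_1,\dots,U_J$, call an example $(x,y)$ \emph{useful} if $h\in V^{x,y}$ and $s(V^{x,y})\le7/8$. Since $\ln a\le a-1$, every useful example satisfies
\begin{equation}\label{eq:drop}
\varphi(V^{x,y})-\varphi(V)=\Ex_U\ln s_U(V^{x,y})\le s(V^{x,y})-1\le-1/8 .
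\end{equation}

\begin{lemma}\label{lem:node}
There is a function $\beta\ge0$ of $U_1,\dots,U_J$ with $\Ex\beta\le2\e^{-J/32}$ such that
\[
\miss_h(\Lambda_V)\le P[(x,y)\text{ is useful}]+17\tau+\beta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two labels are rarely both large at a clean point.} Define
\[
o_U(x)=\min\Big\{1,\ \frac{\sh_{(U,x)}(V)}{\sh_U(V)}-1\Big\}\in[0,1],
\qquad
\hat o(x)=\frac1J\sum_{j=1}^Jo_{U_j}(x).
\]
Lemma~\ref{lem:split} and the bound $s_U\le1$ give, for $y\ne y'$,
\begin{equation}\label{eq:overlap}
\hat s(\Hc[x,y])+\hat s(\Hc[x,y'])\le1+\hat o(x).
\end{equation}
For $a\ge1$ we have $\min\{1,a-1\}\le2(1-1/a)$. Hence
\[
o_U(x)\le2\Big(1-\frac{\sh_U(V)}{\sh_{(U,x)}(V)}\Big).
\]
The bracket is the fraction, among the cubes on $(U,x)$ shattered by $V$, of those that use the last position. The corresponding fractions for all $m+1$ positions sum to the average size of a shattered cube, which is at most $\dim_{(U,x)}(\Hc)$. By symmetry,
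\[
\Ex_{U,x}\,o_U(x)\le\frac{2d}{m+1}\le2\tau .
\]
Call $x$ \emph{stable} if $\Ex_Uo_U(x)\le1/8$. By Markov's inequality, the unstable points have mass at most $16\tau$. For a fixed stable $x$, Hoeffding's inequality shows that $\hat o(x)>1/4$ with probability at most $\e^{-J/32}$.

\emph{Step 2: children are small.} Fix $(x,y)$. We claim that always
\begin{equation}\label{eq:small}
\hat s(V^{x,y})\le3/4 .
\end{equation}
This is clear if $V^{x,y}$ is empty. Otherwise, note that there are finitely many cubes on $U_1,\dots,U_J$, and each shattered cube is witnessed by finitely many hypotheses. So some finite nonempty $F\subseteq V^{x,y}$ has $\hat s(F)=\hat s(V^{x,y})$. Let $g\in F$ minimize $r_g(x)$. Then $F\subseteq E_g$, and so $\hat s(F)\le\hat s(E_g)\le3/4$.

The set $E_g$ shrinks as $r_g(x)$ grows. Thus $V^{x,y}$ is one of the sets
\[
C_I=\{g\in V\cap\Hc[x,y]:r_g(x)\in I\},\qquad I=[a,\infty]\ \text{ or }\ I=(a,\infty],\quad a\in[0,\infty].
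\]
These sets form a chain that does not depend on $U_1,\dots,U_J$. Consider the intervals $I$ with $s(C_I)>7/8$. For each of them, the event $\hat s(C_I)\le3/4$ has probability at most $\e^{-J/32}$, by Hoeffding's inequality. These events grow as $I$ shrinks. If there are any such intervals, then there is either a smallest one, or a decreasing sequence of them that is eventually contained in each one. So the union of the events also has probability at most $\e^{-J/32}$. By \eqref{eq:small}, it follows that $s(V^{x,y})>7/8$ with probability at most $\e^{-J/32}$.

\emph{Step 3: covering.} Call $(x,y)$ \emph{misestimated} if $s(V^{x,y})>7/8$, or if $x$ is stable and $\hat o(x)>1/4$. Let $\beta$ be the mass of the misestimated examples. By the first two steps and Fubini's theorem, $\Ex\beta\le2\e^{-J/32}$.

Suppose that $h(x)=y$, that $x$ is stable, and that $(x,y)$ is neither misestimated nor useful. Then $h\notin V^{x,y}$, which means that $\hat s(E_h)>3/4$. Every $g\in E_h$ has label $y$ throughout $\B^h(x)$. Hence $\hat s(\Hc[z,y])>3/4$, and so $y\in\Lambda_V(z)$, for all $z\in\B^h(x)$. Taking $z=x$ and using \eqref{eq:overlap}, we get $\hat s(\Hc[x,y'])<1/2$ for every $y'\ne y$. So $\Lambda_V$ covers $(x,y)$. The excluded examples have mass at most $\tau+16\tau+\beta+P[(x,y)\text{ is useful}]$.
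\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For the analysis only, we follow a path of nodes that contain $h$, starting at $V_1=\Hc$. At level $i$, first reveal the unlabeled samples of that level. If the useful examples for $V_i$ have mass at most $\tau$, we \emph{stop}. Otherwise, reveal the pool. If it contains a useful example, we take the first such $(x,y)$ and move to $V_{i+1}=V_i^{x,y}$. If it does not, we \emph{abort}.

By \eqref{eq:initial}, \eqref{eq:drop} and $\varphi\ge0$, no useful example exists at level $K$. So the path stops or aborts within the tree. It aborts with probability at most $K(1-\tau)^p\le\tau$.

The node $V_i$ is determined by the data of earlier levels, so Lemma~\ref{lem:node} applies conditionally on that data. Let $\beta_i$ be the resulting term, with $\beta_i=0$ if level $i$ is not reached. If the path stops at level $i$, then $\miss_h(\Lambda_{V_i})\le18\tau+\beta_i$. Therefore
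\[
\Ex\min_{\Lambda\in\C}\miss_h(\Lambda)
\le18\tau+\sum_{i=1}^K\Ex\beta_i+\tau
\le19\tau+2K\e^{-J/32}\le20\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aggregate}]
Let $\Lambda^*\in\C$ minimize $\miss_h$. It depends only on the first stage. We count three kinds of rounds:
\begin{itemize}
\item $N_1$ is the number of rounds with $\Lambda_t(x_t)\ne\{y_t\}$;
\item $N_2$ is the number of rounds in which $\Lambda^*$ is leading;
\item $N_3$ is the number of rounds in which $\Lambda^*$ does not cover $(x_t,y_t)$ for $h$.
\end{itemize}
By Lemma~\ref{lem:tree}, $\Ex N_3\le20\tau n$.

In a round of none of these kinds, $\Lambda_t$ covers $(x_t,y_t)$. Indeed, $\Lambda^*$ is then right, has depth at least $r_h(x_t)$, and is not leading. So the right candidates of depth at least $r_h(x_t)$ have normalized weight more than $\alpha$. All of them list $y_t$ throughout $\B^h(x_t)$, and hence so does $\Lambda_t$.

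Now we track the total weight. The leading candidates have normalized weight at most $\alpha$, as one sees by applying the definition to a leading candidate of least depth. If $\Lambda_t(x_t)\ne\{y_t\}$, then either weight more than $\alpha$ lists some wrong label at $x_t$, or weight at least $1-\alpha$ omits $y_t$. In both cases, the candidates that are not right have normalized weight at least $\alpha$. So round $t$ multiplies the total weight by at most
\[
1+\alpha\eta-\tfrac\alpha2\indct{\Lambda_t(x_t)\ne\{y_t\}}.
\]
The final weight of $\Lambda^*$ is at least $2^{-N_3}(1+\eta)^{N_2}$. Thus
\[
2^{-N_3}(1+\eta)^{N_2}\le|\C|\exp\big(\alpha\eta n-\tfrac\alpha2N_1\big).
\]
We take logarithms and expectations, and use $\ln(1+\eta)\ge\eta/2$, $\ln|\C|\le\tau n$ and $21\tau=\alpha\eta$. This gives
\[
\tfrac\alpha2\Ex N_1+\tfrac\eta2\Ex N_2\le21\tau n+\alpha\eta n=2\alpha\eta n .
\]
Hence $\Ex N_1\le4\eta n$ and $\Ex N_2\le4\alpha n$. Since $(x_t,y_t)$ is independent of $\Lambda_t$, we conclude that
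\begin{align*}
\Ex\,P[\Lambda_T(x)\ne\{y\}]&=\Ex N_1/n\le0.4\,\epsilon,\\
\Ex\miss_h(\Lambda_T)&\le\Ex[N_1+N_2+N_3]/n\le0.4\,\epsilon+0.4\,\gamma+20\tau\le\gamma .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss bounds follow from Lemmas~\ref{lem:decode} and~\ref{lem:aggregate}. The learner uses $Kp+n$ labeled and $KJm$ unlabeled examples. Put $\ell=\ln(dk/\epsilon)$. Since $\epsilon\le\gamma$, we have $K=O(d\ell)$, $J=O(\ell)$, $p=O(\ell/\tau)$, $\ln p=O(\ell)$ and $m=O(d/\tau)$. These give the stated sample sizes.
\end{proof}

\subsection{Proofs from Section~\ref{ss:consequences}}

We use the standard no-free-lunch argument. Suppose that $\Hc$ shatters a cube of size $2n$. Its points are necessarily distinct. Take the uniform marginal on them, and choose each label independently and uniformly from its pair. Every such labeling is realized by a member of $\Hc$. A sample of size $n$ misses the test point with probability at least $1/2$. So every learner has expected classification loss at least $1/4$ for one of these labelings.

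\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
The argument above shows that (a) implies (b). Theorem~\ref{thm:main} shows that (b) implies (c), with unlabeled examples obtained by discarding labels. The adaptive loss dominates the classification loss, so (c) implies (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blackbox}]
We may assume that $\Hc_\A$ is nonempty. By the argument above, applied to $\A$, it shatters no cube of size $2n_0$. Now apply Theorem~\ref{thm:main} to $\Hc_\A$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:margin}]
Suppose that the positions $A$ of $U=(u_1,\dots,u_N)$ are shattered. For each choice of signs $(\sigma_i)_{i\in A}$, pick $g\in\G$ with $\sigma_ig(u_i)\ge\theta$ for all $i\in A$. The remaining signs are independent of this $g$, so $\Ex_\sigma\sup_g\sum_i\sigma_ig(u_i)\ge\theta|A|$. Thus $\Ex\dim_U(\Hc)\le NR_N/\theta$. Take $N=m+1\le3d/\tau$. The bound is then at most $d$ as soon as $R_{m+1}\le\theta\tau/3$, which holds for all large $d$.

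In the linear case, almost surely every shattered $A$ satisfies
\[
\theta|A|\le\Ex_\sigma\Big\|\sum_{i\in A}\sigma_i\psi(u_i)\Big\|\le\sqrt{|A|},
\]
so $|A|\le\theta^{-2}$.
\end{proof}

\subsection{Proofs from Section~\ref{ss:lower}}

\begin{proof}[Proof of Observation~\ref{obs:half}]
(a) Let $\X=M=\reals$, and let $P$ be uniform on the examples $(0,0)$ and $(1,1)$. Choose $a>0$ with $c(1-a)>1/2$. Let $h_0(x)=\indct{x>a}$ and $h_1(x)=\indct{x>1-a}$. Both have zero loss, and $r_{h_0}(1)=r_{h_1}(0)=1-a$. If $f(1/2)=0$, then $f$ incurs adaptive loss at $(1,1)$ relative to $h_0$. Otherwise it incurs adaptive loss at $(0,0)$ relative to $h_1$. So the two expected losses sum to at least $1/2$.

(b) Let $\X=\{4j-1,4j,4j+1:j\ge1\}$, and let $M$ be its set of odd points. For a binary sequence $\sigma$, put
\[
h_\sigma(4j-1)=0,\qquad h_\sigma(4j)=\sigma_j,\qquad h_\sigma(4j+1)=1 .
\]
All these hypotheses agree on $M$. For sample size $n$, let $P_\sigma$ be uniform on the examples $(4j-1+2\sigma_j,\ \sigma_j)$ with $j\le2n$. At each of them, $h_\sigma$ has radius $2$. Since $2c>1$, avoiding adaptive loss at the $j$-th example requires $f(4j)=\sigma_j$. For uniformly random $\sigma$, this fails with probability $1/2$ whenever the $j$-th example is not in the sample. The test example is not in the sample with probability at least $1/2$.
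\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Let $q=\lfloor1/(16\gamma)\rfloor\ge8$ and $b=64\epsilon\le1/2$. For $j\in[d]$ and $i\in[q]$, place \emph{heavy} points $a_{j,i}$ at distinct even integers, and \emph{light} points at $u_{j,i}=a_{j,i}+c/2$. The marginal spreads mass $1-b$ uniformly over the heavy points and mass $b$ uniformly over the light points. For $v\in[q]^d$, let $h_v$ equal $1$ on all heavy points and on the points $u_{j,v_j}$, and $0$ elsewhere. This class has VC dimension $d$, and $r_{h_v}(a_{j,v_j})\ge1$.

Suppose that a learner meets both guarantees with $n\le dq/(4b)$ labeled examples. Draw $v$ uniformly, and fix $j$. Let $f$ be the learner's output. Let $f^0$ be its output on the same sample and internal randomness, but with all light points of block $j$ labeled $0$. Then $f^0$ is independent of $v_j$. Also, $f=f^0$ unless the sample contains $u_{j,v_j}$, which has probability at most $nb/(dq)\le1/4$.

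Let $Z=\{i:f^0(u_{j,i})=1\}$. By independence, with probability at least $1/2$ we have $v_j\notin Z$ or $|Z|\ge q/2$. So, with probability at least $1/4$, one of the following holds for $f$.
\begin{itemize}
\item $f(u_{j,v_j})=0$. Then $f$ incurs adaptive loss at $a_{j,v_j}$, which has mass at least $1/(2dq)$.
\item $f$ mislabels at least $q/2-1\ge q/4$ light points of block $j$. These have mass at least $b/(4d)$.
\end{itemize}
Summing over the blocks gives
\[
2q\,\Ex\,\arLo{c}(f;h_v)+\frac4b\,\Ex\,\bLo(f)\ge\frac14 .
\]
But the left side is at most $2q\gamma+4\epsilon/b\le3/16$, a contradiction. Hence $n>dq/(4b)\ge d/(8192\,\epsilon\gamma)$, where we used $q\ge1/(32\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}

We use two published results. A \emph{pseudo-cube} is a finite nonempty set $Q\subseteq\Y^j$ such that, for each element and each coordinate, $Q$ contains another element that differs from it in exactly that coordinate. The \emph{DS dimension} of $\Hc$ is the largest $j$ for which the label patterns of $\Hc$ on some $j$ points contain a pseudo-cube. \citet{BCDMY22} prove that every class of finite DS dimension is PAC learnable.

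The second result is the existence of finite $N$-acyclic groups. We state the special case in which coset cycles alternate between two sets of generators.

\begin{lemma}[\citealp{Otto12}]\label{lem:otto}
For all $q,N\ge2$ there is a finite group $G$, generated by elements $e_1,\dots,e_q$ of order two, with the following properties. Write $G_I=\langle e_i:i\in I\rangle$. For all $I,I'\subseteq[q]$:
\begin{enumerate}
\item[(i)] $G_I\cap G_{I'}=G_{I\cap I'}$;
\item[(ii)] no product $g_1g_2\cdots g_{2l}$ with $2\le2l\le N$, whose factors lie alternately in $G_I\setminus G_{I'}$ and $G_{I'}\setminus G_I$, equals the identity.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
\emph{The space.} For each $q\ge2$, take the group $G$ of Lemma~\ref{lem:otto} with $N=4q$, and write $G^i=G_{[q]\setminus\{i\}}$. By (i), $e_i\notin G^i$. The \emph{block} $X_{q,i}$ is the set of left cosets $vG^i$, $v\in G$. We make it a graph by joining $vG^i$ to $ve_iG^i$ for every $v\in G$. Let $\X$ be the disjoint union of all blocks. Points in different blocks have distance $1$. Within $X_{q,i}$, let $\rho$ be the minimum of $1$ and the graph distance divided by $q$. This defines a metric.

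\emph{The class.} The labels are the points of $\X$, together with one \emph{private} label $\bot_{q,v}$ for each $q$ and each element $v$ of the corresponding group. Define
\[
h_{q,v}(x)=
\begin{cases}
vG^i&\text{if }x\in X_{q,i}\text{ and }\rho(x,vG^i)<1,\\
\bot_{q,v}&\text{if this holds for no }i\in[q],
\end{cases}
\]
and let $\Hc$ be the set of all $h_{q,v}$.

\emph{Proof of (a).} The projection of a pseudo-cube onto two of its coordinates is a pseudo-cube. So it suffices to rule out a pseudo-cube $Q$ of patterns on two points $x,x'$. A private label determines the hypothesis, and hence the whole pattern. So no pattern in $Q$ contains a private label, since its other coordinate could not be changed. Therefore $x\in X_{q,i}$ and $x'\in X_{q,j}$ for the same $q$, and all patterns in $Q$ have the form $(vG^i,vG^j)$. If $i=j$, the two coordinates are always equal, which is impossible. Hence $i\ne j$.

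Let $\Gamma$ be the bipartite graph on $X_{q,i}\cup X_{q,j}$ with edges $\{vG^i,vG^j\}$, $v\in G$. Viewed as a set of edges, $Q$ is a finite subgraph of $\Gamma$ of minimum degree at least two. So it contains a cycle.

Since $e_i\in G^j$, two adjacent points $vG^i$ and $ve_iG^i$ of the block $X_{q,i}$ have the common neighbor $vG^j$ in $\Gamma$. Every first coordinate in $Q$ has graph distance less than $q$ from $x$ in that block. So all vertices of the cycle lie within distance $2q$ of $x$ in $\Gamma$. Some edge of the cycle is not in a breadth-first search tree of $\Gamma$ rooted at $x$. Together with the tree, this edge yields a cycle of length at most $4q+1$. As $\Gamma$ is bipartite, its length is $2l\le4q$.

Represent the edges of this short cycle, in order, by $v_1,\dots,v_{2l}\in G$, and set $v_{2l+1}=v_1$. Consecutive edges share exactly one endpoint, alternately in $X_{q,i}$ and in $X_{q,j}$. So the elements $v_t^{-1}v_{t+1}$ lie alternately in $G^i\setminus G^j$ and $G^j\setminus G^i$. Their product is the identity, contradicting (ii).

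\emph{Proof of (b).} Choose $q>\max\{1/c,2n\}$. For $v\in G$, let $P_v$ be uniform on the $q$ examples with instance $vG^i$ and label $vG^i$, $i\in[q]$. The classifier $h_{q,v}$ is correct at each of them, with radius exactly $1$.

Draw $v$ uniformly from $G$. Condition on the learner's randomness, on the indices $i_1,\dots,i_n$ of the training examples, and on the index $i$ of the test example. With probability at least $1/2$, we have $i\notin\{i_1,\dots,i_n\}$. In that case $e_i\in G^{i_t}$ for all $t$. So $v$ and $ve_i$ give the same training sample, and thus the same output $f$.

The two test points $vG^i$ and $ve_iG^i$ have distance $1/q<c$. To avoid loss under $v$, the value of $f$ at the point $vG^i$ must be $vG^i$. To avoid loss under $ve_i$, it must be $ve_iG^i$. These labels differ. The map $v\mapsto ve_i$ splits $G$ into pairs, so $f$ incurs loss for at least half of all $v$. The expected loss, averaged over $v$, is therefore at least $1/4$, and so it is at least $1/4$ for some $v$.
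\end{proof}

\section{Concluding Remarks}

With finitely many labels, unknown radii and uncontrolled behavior off the support together cost a factor of two in the radius and a polynomial amount of data. With infinitely many labels, learnability gives no such guarantee. Three questions remain open. Our total sample size is quadratic in $d$, because every level of the tree uses fresh unlabeled data, while our lower bound is linear. The reference must have error $O(\epsilon\gamma)$, so we do not address large label noise. Finally, it would be interesting to know for which classes the same guarantee can be achieved efficiently.

\end{document}
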